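# J-ORTHOGONAL AND SYMPLECTIC MAPPING PROBLEMS IN THE 2-NORM: EXACT SOLUTION AND A SHARP FORM OF WITT'S THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We solve the problem of finding the real $J$-orthogonal or symplectic matrix that has a prescribed action on a subspace and is nearest in the 2-norm to a given matrix. The squared distance is the supremum, over one real parameter, of an eigenvalue of an explicit Hermitian matrix. This gives exact 2-norm structured backward errors for linear systems, eigenpairs and invariant subspaces, and the distance to each of the two groups. It also leads to a sharp quantitative form of Witt's extension theorem. If an isometry between subspaces and its inverse have 2-norm at most $\mu$, then it has an extension of norm less than $\mu^2+1$. When the dimension of the subspaces does not exceed the Witt index, it has one of norm less than $\sqrt2\,\mu$. For rational data the 2-norm distance can be compared with a threshold in polynomial time. In the Frobenius norm this task is shown to be NP-hard for both groups.

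*AMS subject classification (2020):* 65F35, 15A63, 15A60, 68Q17.

*Key words:* $J$-orthogonal matrix, symplectic matrix, structured mapping problem, matrix nearness problem, structured backward error, Witt's theorem, hyperbolic QR factorization, NP-hardness.

## 1 Introduction.

The nearest structured mapping problem is

$$\text{NSM}:\qquad \eta=\min_H\|H-A\|_2\quad\text{subject to } H^TJH=J,\quad HX=Y, \tag{1.1}$$

where $A,H\in\mathbb R^{n\times n}$, $X,Y\in\mathbb R^{n\times s}$, $0\le s\le n=p+q$, and

$$J=\begin{bmatrix}-I_q&0\\0&I_p\end{bmatrix}\qquad\text{or}\qquad J=\begin{bmatrix}0&I_p\\-I_p&0\end{bmatrix}\quad(q=p). \tag{1.2}$$

The real solutions of $H^TJH=J$ form a group $\mathbb G$. Its members are called $J$-orthogonal in the first case and symplectic in the second. They satisfy $H^{-1}=J^TH^TJ$, so that $\kappa_2(H)=\|H\|_2^2$.

Three questions are contained in (1.1). For $s=0$ it asks how far a matrix is from being $J$-orthogonal or symplectic. For $A\in\mathbb G$ it asks for the structured backward error of an approximate solution $X$ of $AX=Y$ or, with $Y=X\Lambda$, of an approximate eigenpair or invariant subspace. For $A=0$ it asks for the best conditioned member of $\mathbb G$ that takes $X$ to $Y$. The last question is suggested by the work of Bojanczyk, Higham, and Patel [5] on the equality constrained indefinite least squares problem. Their generalized hyperbolic QR factorization prescribes its $J$-orthogonal factor only on a subspace, and their final experiment shows the damage that an explicitly formed factor of large norm can do.

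For $J=I$ and $s=0$ the polar decomposition solves (1.1) [6]. Higham [9] uses an indefinite polar decomposition to produce a nearby $J$-orthogonal matrix, but not a nearest one. Mappings of least norm are known for linear structures, namely the Lie and Jordan algebras of a scalar product, from work of Mackey, Mackey, and Tisseur [12] and Adhikari and Alam [1]. For the groups, particular mappings with $s=1$ are constructed in [11]. Tisseur [13] obtains structured backward errors of eigenpairs for many classes of matrices. Symplectic nearness problems have been approached through differential equations by Guglielmi, Kressner, and Lubich [8] and, in the Frobenius norm, through semidefinite relaxation by Xie, Zhu, and Tang [14]. We know of no earlier solution of (1.1) for the noncompact groups, even with $s=0$.

Throughout we assume that

$$\operatorname{rank}(X)=\operatorname{rank}(Y)=s,\qquad X^TJX=Y^TJY. \tag{1.3}$$

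When $X$ has full rank these conditions are necessary for the constraints to be consistent, and Witt's theorem [2, Thm. 3.9] says that they are sufficient. The minimum in (1.1) is then attained. We do not require $X^TJX$ to be nonsingular.

To treat the two groups together, write $\widehat G=G$ if $G$ is real symmetric and $\widehat G=\mathrm iG$ if $G$ is real skew-symmetric. In both cases $\widehat J$ is Hermitian, with $p$ eigenvalues $1$ and $q$ eigenvalues $-1$. The eigenvalues of a Hermitian matrix of order $n$ are numbered $\lambda_1\ge\dots\ge\lambda_n$, and $\lambda_{n+1}=-\infty$. Our first result evaluates (1.1).

**THEOREM 1.1 (NEAREST MAPPING).** *Assume* (1.3). *Let the columns of $V\in\mathbb R^{n\times(n-s)}$ be an orthonormal basis of $\operatorname{null}(Y^TJ)$, and put*

$$E=(Y^TJ)^+(X^TJ-Y^TJA),\qquad B=A+E,\qquad D=V^T\widehat JV.$$

*For real $t$ such that $I-tD$ is nonsingular, let $\nu(t)$ be the number of negative eigenvalues of $I-tD$ and let*

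$$S(t)=E^TE+t(\widehat J-B^T\widehat JB)-t^2B^T\widehat JV(I-tD)^{-1}V^T\widehat JB.$$

*Then, with the supremum taken over these $t$,*

$$\eta^2=\sup_t\lambda_{\nu(t)+1}\big(S(t)\big). \tag{1.4}$$

For $s=0$ we have $E=0$ and can take $V=I$, which gives

$$S(t)=t\widehat J-\frac{tA^T\widehat JA+t^2A^TA}{1-t^2},\qquad
\nu(t)=\begin{cases}q,&t<-1,\\0,&|t|<1,\\p,&t>1.\end{cases} \tag{1.5}$$

Witt's theorem says nothing about the size of the extension $H$. Since $\|H^{-1}\|_2=\|H\|_2$, its norm is at least

$$\mu=\max\big(\|YX^+\|_2,\ \|XY^+\|_2\big).$$

Our second result shows how much larger it may have to be.

**THEOREM 1.2 (SHARP WITT THEOREM).** *Assume* (1.3) *with $s\ge1$, and let $h$ be the least 2-norm of a matrix $H\in\mathbb G$ with $HX=Y$. Then*

$$h+h^{-1}\le\mu^2+1. \tag{1.6}$$

*If $s\le\min(p,q)$ then*

$$h^2+h^{-2}\le2\mu^2. \tag{1.7}$$

*For every value $\mu\ge1$, equality holds for suitable $X$ and $Y$ in the following cases.*

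(a) *For $J$-orthogonal matrices with $p,q\ge1$: in* (1.7) *whenever $1\le s\le\min(p,q)$, and in* (1.6) *whenever $\min(p,q)<s<n$.*

(b) *For symplectic matrices: in* (1.7) *whenever $2\le s\le p$, and in* (1.6) *whenever $p<s\le n-2$.*

Neither bound involves $n$ or the distance of $X^TJX$ from singularity. Up to the Witt index $\min(p,q)$, imposing the structure costs less than a factor $\sqrt2$. In the ranges listed beyond that index, the worst case is quadratic in $\mu$.

The paper is organized as follows. Section 2 gives an inertia criterion for the existence of a real subspace on which one form vanishes and another is nonnegative. In Section 3 we apply it to the graph of $H$, obtaining Theorem 1.1, a polynomial time test, and an algorithm for constructing $H$. Theorem 1.2 is proved in Section 4. In Section 5 we show that the Frobenius norm version of (1.1) is NP-hard. Section 6 contains examples.

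## 2 Neutral subspaces of a pair of forms.

By the restriction of a Hermitian matrix $K$ to a subspace we mean $W^*KW$, where the columns of $W$ are a basis of the subspace. Its inertia does not depend on the basis. A real subspace is *$G$-neutral* if the restriction of $\widehat G$ to it is zero.

**THEOREM 2.1.** *Let $F\in\mathbb R^{N\times N}$ be symmetric, let $G\in\mathbb R^{N\times N}$ be symmetric or skew-symmetric, and let $1\le k\le N$. There is a real $G$-neutral subspace of dimension $k$ on which $F$ is positive semidefinite if and only if*

$$\lambda_k(F+t\widehat G)\ge0\quad\text{for all } t\in\mathbb R. \tag{2.1}$$

For $k=1$ and symmetric $G$ this is a form of Finsler's lemma. The closest results we know for general $k$ concern complex subspaces. Li and Sze [10, Thm. 3.1] find the largest dimension of a subspace on which two Hermitian forms both vanish, and we borrow their device of reducing by congruence and then pairing blocks. Bernhardsson, Rantzer, and Qiu [4] compare a Hermitian form with a complex symmetric one, and also arrive at one-parameter formulae. Here the subspace must be real, even when the pencil in (2.1) is not.

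Call the pair $(F,G)$ *generic* if $F$ is nonsingular and $F^{-1}G$ has distinct eigenvalues. We treat such pairs first.

**LEMMA 2.2.** *Let $(F,G)$ be generic and $0<T\le\infty$. Suppose that $F+t\widehat G$ has at least $k$ positive eigenvalues whenever $|t|<T$. Then there is a $W\in\mathbb R^{N\times k}$ such that $W^T(F+t\widehat G)W$ is positive definite whenever $|t|<T$.*

PROOF. Write $G^T=\sigma G$ with $\sigma=\pm1$. If $Gv=\alpha Fv$ and $Gv'=\alpha'Fv'$ then

$$\alpha\,v'^TFv=v'^TGv=\sigma\alpha'\,v'^TFv.$$

Hence $v'^TFv=v'^TGv=0$ unless $\alpha'=\sigma\alpha$. Since $F$ is nonsingular and the eigenvectors form a basis, $\sigma\alpha$ is an eigenvalue, and its eigenvector $v'$ satisfies $\gamma:=v'^TFv\ne0$. For $\sigma=1$ we take $v'=v$. Grouping the eigenvalues into sets $\{\alpha,\bar\alpha,\sigma\alpha,\sigma\bar\alpha\}$ therefore reduces $F$ and $G$ to block diagonal form by a real congruence.

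Call a block *settled* if, for $|t|<T$, its part of $F+t\widehat G$ has a constant number of positive eigenvalues and is positive definite on a fixed real subspace of that dimension. The scalar block belonging to $\alpha=0$, if there is one, is settled. So are the following three kinds.

(i) $\sigma=1$ and $\alpha\notin\mathbb R$. Scale $v$ so that $\gamma=\pm\mathrm i\bar\alpha$. The real vector $w=v+\bar v$ satisfies $w^TGw=2\operatorname{Re}(\alpha\gamma)=0$ and $w^TFw=2\operatorname{Re}\gamma\neq0$.

(ii) $\sigma=-1$ and $\alpha$ is real and nonzero. Take $v$ and $v'$ real, with $\gamma=\pm1$. Then $w=v+v'$ satisfies $w^TGw=0$ and $w^TFw=2\gamma$.

(iii) $\sigma=-1$ and $\alpha$ is neither real nor imaginary. Scale so that $\gamma=\pm\bar\alpha$, and put $z=v+\bar v'$. Then

$$z^TFz=0,\qquad \bar z^TFz=2\operatorname{Re}\gamma\ne0,\qquad \bar z^TGz=2\mathrm i\operatorname{Im}(\alpha\gamma)=0.$$

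So $\operatorname{Re}z$ and $\operatorname{Im}z$ span a neutral plane on which $F$ is $(\operatorname{Re}\gamma)I_2$.

In each case the two signs of $\gamma$ give two neutral subspaces of half the order of the block, with $F$ positive definite on one and negative definite on the other. This proves that these blocks are settled.

There remain the nonzero real eigenvalues when $\sigma=1$ and the nonzero imaginary pairs when $\sigma=-1$. For an imaginary pair, $v^TFv=0$ shows that $F$ is a multiple of $I_2$ in the basis $\operatorname{Re}v,\operatorname{Im}v$. After scaling the basis vectors, and interchanging them if necessary, the block of $F+t\widehat G$ becomes

$$\pm(t\Theta-\tau I_d), \tag{2.2}$$

where

$$\begin{aligned}
&d=1,&&\Theta=1,&&\tau=-1/\alpha&&\text{if }\sigma=1,\\
&d=2,&&\Theta=\mathrm i\begin{bmatrix}0&1\\-1&0\end{bmatrix},&&\tau=1/|\alpha|&&\text{if }\sigma=-1.
\end{aligned}$$

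The numbers $\tau$ are distinct. If $|\tau|\ge T$ the block is definite for $|t|<T$, and so is settled. Call the other blocks *rising* or *falling* according as the sign in (2.2) is plus or minus.

Let $\mathcal T=(-T,T)$ if $\sigma=1$ and $\mathcal T=[0,T)$ if $\sigma=-1$. Let the settled blocks have $c$ positive eigenvalues in all, and let there be $f$ falling blocks. For $t\in\mathcal T$ the number of positive eigenvalues of $F+t\widehat G$ is

$$c+(d-1)f+\#\{\text{rising blocks with }\tau<t\}+\#\{\text{falling blocks with }\tau>t\}. \tag{2.3}$$

Scan the rising and falling blocks in order of increasing $\tau$. Match each falling block with an earlier rising block that is not yet matched, if there is one. Let $r$ be the number of pairs formed. Choose $t_0\in\mathcal T$ just after the last unmatched falling block, or before all the blocks if every falling block is matched. Every rising block before $t_0$ has a partner before $t_0$, and every falling block after $t_0$ has a partner, necessarily after $t_0$. The two counts in (2.3) at $t_0$ therefore add up to $r$, and so

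$$c+(d-1)f+r\ge k.$$

We now choose the columns of $W$. The settled blocks supply $c$ columns. A matched pair, with bases $W_1,W_2$ and parameters $\tau_1<\tau_2$, supplies the $d$ columns of $W_1+W_2$. On these the pencil is

$$(t\Theta-\tau_1I_d)-(t\Theta-\tau_2I_d)=(\tau_2-\tau_1)I_d.$$

If $d=2$, each unmatched falling block supplies its first basis vector, on which the pencil has the value $\tau>0$. These groups of columns involve different blocks, so the pencil is positive definite on their span for $|t|<T$. Their number is $c+dr+(d-1)(f-r)=c+(d-1)f+r$, and we keep $k$ of them. □

PROOF OF THEOREM 2.1. Necessity follows from the Courant–Fischer theorem. For sufficiency, note that generic pairs are dense among pairs of the given symmetry type. Indeed, the other pairs are zeros of a polynomial, the product of $\det F$ and the discriminant of $\det(zF-G)$, and this polynomial is nonzero when $F=I$ and $G$ has distinct eigenvalues.

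Given a finite $T>0$, choose a generic pair with

$$\|F'-F-T^{-1}I\|_2+T\|G'-G\|_2<T^{-1}.$$

For $|t|<T$ we then have

$$F+t\widehat G\ \prec\ F'+t\widehat G'\ \prec\ F+t\widehat G+2T^{-1}I.$$

By (2.1) and the left inequality, Lemma 2.2 applies to $(F',G')$. It gives a matrix $W_T$, whose columns we may orthonormalize. By the right inequality, $W_T^T(F+t\widehat G)W_T\succ-2T^{-1}I$ for $|t|<T$. A limit point $W$ of $W_T$ as $T\to\infty$ has orthonormal columns and satisfies $W^T(F+t\widehat G)W\succeq0$ for all real $t$. Hence $W^TFW\succeq0$ and $W^TGW=0$. □

## 3 The nearest mapping.

For $\epsilon\ge0$ define

$$F_\epsilon=\begin{bmatrix}\epsilon^2I-A^TA&A^T\\A&-I\end{bmatrix},\qquad
G=\begin{bmatrix}-J&0\\0&J\end{bmatrix},\qquad Z=\begin{bmatrix}X\\Y\end{bmatrix}.$$

The quadratic form of $F_\epsilon$ at $(x,y)$ is $\epsilon^2\|x\|_2^2-\|y-Ax\|_2^2$. Thus $\|H-A\|_2\le\epsilon$ means that $F_\epsilon$ is positive semidefinite on the graph of $H$. Likewise $H\in\mathbb G$ means that the graph is $G$-neutral, and $HX=Y$ means that it contains $\mathcal S_0=\operatorname{range}(Z)$. Put

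$$\mathcal V=\operatorname{null}(Z^TG)=\{(x,y):Y^TJy=X^TJx\}.$$

This subspace has dimension $2n-s$, and it contains $\mathcal S_0$ by (1.3).

**LEMMA 3.1.** *We have $\eta\le\epsilon$ if and only if, for every real $t$, the restriction of $F_\epsilon+t\widehat G$ to $\mathcal V$ has at least $n$ nonnegative eigenvalues.*

PROOF. The graph of a feasible $H$ is neutral and contains $\mathcal S_0$, so it lies in $\mathcal V$. This proves necessity.

Suppose that the eigenvalue condition holds. We first show that $F_\epsilon$ is positive semidefinite on $\mathcal S_0$. Since $\widehat G$ has $n$ negative eigenvalues, it is negative definite on an $(n-s)$-dimensional subspace $\mathcal N$ of the complexification of $\mathcal V$. Suppose $v\in\mathcal S_0$ and $v^TF_\epsilon v<0$. As $v$ is $G$-orthogonal to all of $\mathcal V$, the matrix $F_\epsilon+t\widehat G$ is negative definite on $\operatorname{span}(v)\oplus\mathcal N$ for large $t$. This leaves at most $n-1$ nonnegative eigenvalues on $\mathcal V$, a contradiction.

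Now let $\epsilon'>\epsilon$. The eigenvalue condition still holds, and $F_{\epsilon'}$ is positive definite on $\mathcal S_0$ because $X$ has full rank. Hence $\mathcal V=\mathcal S_0\oplus\mathcal W$, where

$$\mathcal W=\{w:Z^TF_{\epsilon'}w=0,\ Z^TGw=0\}.$$

The two summands are orthogonal with respect to both forms. So the restriction of $F_{\epsilon'}+t\widehat G$ to $\mathcal W$ has at least $n-s$ nonnegative eigenvalues for every $t$. Theorem 2.1 gives a neutral subspace $\mathcal S_1\subseteq\mathcal W$ of dimension $n-s$ on which $F_{\epsilon'}$ is positive semidefinite. (If $s=n$, take $\mathcal S_1=\{0\}$.)

The $n$-dimensional subspace $\mathcal S_0\oplus\mathcal S_1$ has the same two properties. It contains no vector $(0,y)$ with $y\ne0$, since $F_{\epsilon'}$ is negative there. It is therefore the graph of a matrix $H$, which is feasible and satisfies $\|H-A\|_2\le\epsilon'$. Letting $\epsilon'\to\epsilon$ completes the proof. □

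PROOF OF THEOREM 1.1. We have $Y^TJB=X^TJ$ and $V^TE=0$. Hence $\mathcal V$ consists of the vectors $(x,Bx+Vz)$, and on it $\|y-Ax\|_2^2=\|Ex\|_2^2+\|z\|_2^2$. In the coordinates $(x,z)$ the restriction in Lemma 3.1 is

$$\begin{bmatrix}\epsilon^2I-E^TE+t(B^T\widehat JB-\widehat J)&tB^T\widehat JV\\ tV^T\widehat JB&tD-I\end{bmatrix}.$$

By continuity of its $n$th eigenvalue we may ignore the finitely many $t$ for which $tD-I$ is singular. For the other $t$, the block $tD-I$ has $\nu(t)$ positive eigenvalues and its Schur complement is $\epsilon^2I-S(t)$. There are thus at least $n$ nonnegative eigenvalues exactly when $\lambda_{\nu(t)+1}(S(t))\le\epsilon^2$. The supremum in (1.4) is nonnegative, as $t=0$ shows, and the result follows. □

### 3.1 Computation.

The function in (1.4) need not be sampled in order to compare $\eta$ with a threshold.

**COROLLARY 3.2.** *For rational $A$, $X$, $Y$ and $\epsilon^2$, it can be decided in time polynomial in the input length whether $\eta\le\epsilon$.*

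PROOF. Form the restriction in Lemma 3.1 using a rational basis of $\mathcal V$. The coefficients of its characteristic polynomial are rational polynomials in $t$, computable in polynomial time. For real $t$ all the eigenvalues are real, so by Descartes' rule the signs of these coefficients determine the inertia. The sign patterns taken on the real line by a family of rational univariate polynomials can be listed in polynomial time [3, Chap. 10]. □

Bisection now gives $\eta$ to any required accuracy. The proofs above also construct a mapping.

**ALGORITHM 3.1 (PAIRING METHOD).** *Given $s<n$ and $\epsilon>\eta$, this algorithm computes, in exact arithmetic, a matrix $H\in\mathbb G$ with $HX=Y$ and $\|H-A\|_2\le\epsilon$.*

1. Compute a basis matrix $N$ of $\{w:Z^TF_\epsilon w=Z^TGw=0\}$.
2. Form $F_1=N^TF_\epsilon N$ and $G_1=N^TGN$.
3. If $(F_1,G_1)$ is not generic, make it so by subtracting a sufficiently small positive definite matrix from $F_1$.
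4. Compute the eigenvectors of $F_1^{-1}G_1$. Scale and pair them as in Lemma 2.2, with $T=\infty$ and $k=n-s$, to obtain $W$.
5. Partition $NW=[\,W_1^T\ \ W_2^T\,]^T$ into two blocks of $n$ rows.
6. $H=[\,Y\ \ W_2\,][\,X\ \ W_1\,]^{-1}$.

To justify steps 3 and 4, note that $F_\epsilon$ is positive definite on the graph of a minimizer. So $F_1$ is positive definite on a $G_1$-neutral subspace of dimension $n-s$. This property survives small perturbations and implies the hypothesis of Lemma 2.2. Moreover $G_1$ is nonsingular, because $\mathcal S_0$ is the $G$-orthogonal complement of $\mathcal V$. Reducing $G_1$ to canonical form under congruence and pairing it with a suitable diagonal matrix shows that generic choices of $F_1$ exist, and hence are dense. Finally, positive definiteness for all real $t$ forces $W^TG_1W=0$.

For a generic pair the cost is one eigenproblem of order $2(n-s)$ and $\mathrm O(n^3)$ further flops. We make no claim about the effect of rounding errors on this algorithm.

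## 4 The mapping of least norm.

For $A=0$ the criterion depends only on the three $s\times s$ matrices

$$P=X^TX,\qquad Q=Y^TY,\qquad M=X^T\widehat JX=Y^T\widehat JY.$$

Given $\epsilon>1$, define

$$\Psi(t)=\epsilon^2(t^2-1)P+(\epsilon^4-t^2)Q+t(\epsilon^4-1)M.$$

We write $\operatorname{pos}(\cdot)$ and $\operatorname{neg}(\cdot)$ for the numbers of positive and negative eigenvalues.

**LEMMA 4.1.** *For $\epsilon>1$ we have $h\le\epsilon$ if and only if*

$$\Psi(t)\succeq0\quad\text{for }|t|<1\text{ and for }|t|>\epsilon^2, \tag{4.1a}$$

$$\operatorname{pos}(\Psi(t))\le p\quad\text{and}\quad\operatorname{pos}(\Psi(-t))\le q\quad\text{for }1<t<\epsilon^2. \tag{4.1b}$$

PROOF. By continuity we may assume $|t|\ne1,\epsilon^2$ in Lemma 3.1. Then

$$K=F_\epsilon+t\widehat G=\operatorname{diag}(\epsilon^2I-t\widehat J,\ t\widehat J-I)$$

is nonsingular. Put $C=\widehat GZ$, and let $K_{\mathcal V}$ be the restriction of $K$ to $\mathcal V$. We count the negative eigenvalues of

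$$\begin{bmatrix}K&C\\C^*&0\end{bmatrix}$$

in two ways. In a basis for which $C^*=[\,0\ \ I_s\,]$, the trailing $2s\times2s$ block has $s$ eigenvalues of each sign and its Schur complement is $K_{\mathcal V}$. Eliminating $K$ instead, we find that

$$\operatorname{neg}(K_{\mathcal V})+s=\operatorname{neg}(K)+\operatorname{pos}(C^*K^{-1}C).$$

The condition of Lemma 3.1 is $\operatorname{neg}(K_{\mathcal V})\le n-s$. It is therefore equivalent to

$$\operatorname{pos}(C^*K^{-1}C)\le n-\operatorname{neg}(K).$$

The right side is $p$ for $1<t<\epsilon^2$, is $q$ for $-\epsilon^2<t<-1$, and is zero otherwise. Since $\widehat J^2=I$,

$$C^*K^{-1}C=\frac{\epsilon^2P+tM}{\epsilon^4-t^2}+\frac{Q+tM}{t^2-1}=\frac{\Psi(t)}{(\epsilon^4-t^2)(t^2-1)}.$$

The last denominator is positive exactly when $1<|t|<\epsilon^2$, and (4.1) follows. □

PROOF OF (1.6) AND (1.7). We have $P\preceq\mu^2Q$ and $Q\preceq\mu^2P$, so $\mu\ge1$. Also $\pm M\preceq P$ and $\pm M\preceq Q$. Fix $\epsilon>1$ and put

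$$g(r)=\epsilon^4+r-\epsilon^2\mu^2(1+r).$$

This function is decreasing, and

$$g(1)\ge0\iff\epsilon^2+\epsilon^{-2}\ge2\mu^2,\qquad
g(\epsilon)\ge0\iff\epsilon+\epsilon^{-1}\ge\mu^2+1. \tag{4.2}$$

We will use the identity

$$\epsilon^2\mu^2(r^2-1)+\epsilon^4-r^2-r(\epsilon^4-1)=(1-r)g(r). \tag{4.3}$$

The matrix $(t^2/\epsilon^2)\Psi(\epsilon^2/t)$ is $\Psi(t)$ with $P$ and $Q$ interchanged. As the hypotheses are symmetric in $X$ and $Y$, it suffices to check (4.1) for $|t|\le\epsilon$.

Suppose that $g(1)\ge0$ and $|t|<1$. The coefficient of $P$ in $\Psi(t)$ is negative. Using $P\preceq\mu^2Q$, $tM\succeq-|t|Q$ and (4.3), we obtain

$$\Psi(t)\succeq(1-|t|)g(|t|)Q\succeq0.$$

So (4.1a) holds. If $s\le\min(p,q)$ then (4.1b) holds trivially, and hence $h\le\epsilon$. By (4.2) this proves (1.7).

Suppose now that $g(\epsilon)\ge0$, which implies $g(1)\ge0$, and let $1<|t|\le\epsilon$. Consider the subspace

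$$\{w\in\mathbb C^s:\widehat JYw=-\operatorname{sign}(t)\,Yw\}.$$

Its codimension is at most $p$ if $t>0$ and at most $q$ if $t<0$. On it $t\,w^*Mw=-|t|\,w^*Qw$. The coefficient of $P$ is now positive, so

$$w^*\Psi(t)w\le(1-|t|)g(|t|)\,w^*Qw\le0.$$

Thus (4.1b) holds as well, and $h\le\epsilon$. By (4.2) this proves (1.6). □

### 4.1 Sharpness.

We complete the proof of Theorem 1.2 with explicit examples. They rest on two consequences of Lemma 4.1, applied with any $\epsilon>h$.

First, suppose that some $w$ satisfies

$$w^*Pw=\mu^2,\qquad w^*Qw=1,\qquad w^*Mw=-1. \tag{4.4}$$

Then $w^*\Psi(t)w=(1-t)g(t)$, and letting $t$ increase to $1$ in (4.1a) gives $g(1)\ge0$. Hence $h^2+h^{-2}\ge2\mu^2$.

Second, we have

$$\Psi(\epsilon)=\epsilon^2(\epsilon^2-1)\big(P+Q+(\epsilon+\epsilon^{-1})M\big).$$

By (4.1b) it follows that $h+h^{-1}\ge\mu^2+1$ provided that

$$\operatorname{pos}(P+Q+\theta M)>p\quad\text{for all }0<\theta<\mu^2+1. \tag{4.5}$$

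Given $\mu\ge1$, choose real $a,b$ with $a^2-b^2=1$ and $a^2+b^2=\mu^2$. In each example below (1.3) holds, and $P$ and $Q$ are diagonal and give the prescribed value of $\mu$.

(a) Let $e_1,\dots,e_p$ and $f_1,\dots,f_q$ be the coordinate vectors with $Je_i=e_i$ and $Jf_i=-f_i$. For $1\le s\le\min(p,q)$ take

$$X=[\,af_1+be_1,\ f_2,\dots,f_s\,],\qquad Y=[\,f_1,\dots,f_s\,].$$

The first coordinate vector of $\mathbb C^s$ satisfies (4.4).

For $\min(p,q)<s<n$ we may assume $p\le q$, since $J$ and $-J$ define the same group. Let $R=[\,e_2,\dots,e_p,\ f_3,\dots,f_{s-p+1}\,]$ and take

$$X=[\,af_1+be_1,\ f_2,\ R\,],\qquad Y=[\,f_1,\ af_2+be_1,\ R\,].$$

The leading principal submatrix of $P+Q+\theta M$ of order $p+1$ is

$$\operatorname{diag}\big((\mu^2+1-\theta)I_2,\ (2+\theta)I_{p-1}\big),$$

so (4.5) holds.

(b) Let $e_1,\dots,e_{2p}$ be the coordinate vectors, and put $U_j=[\,e_j\ \ e_{p+j}\,]$ and $U_j'=[\,e_{p+j}\ \ e_j\,]$. With the $2\times2$ matrix $\Theta$ of (2.2), we have $U_j^T\widehat JU_j=\Theta$ and $U_j'^T\widehat JU_j'=-\Theta$. For $2\le s\le p$ take

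$$X=[\,aU_1+bU_2',\ e_3,\dots,e_s\,],\qquad Y=[\,U_1,\ e_3,\dots,e_s\,].$$

A unit eigenvector of $\Theta$ for the eigenvalue $-1$, padded with zeros, satisfies (4.4).

For $p<s\le2p-2$ let $R=[\,e_4,\dots,e_p,\ e_{p+4},\dots,e_{s+2}\,]$ and take

$$X=[\,aU_1+bU_3',\ U_2,\ R\,],\qquad Y=[\,U_1,\ aU_2+bU_3',\ R\,].$$

The leading principal submatrix of $P+Q+\theta M$ of order $p+1$ is the direct sum of two copies of $(\mu^2+1)I_2+\theta\Theta$ and $2I_{p-3}$. Again (4.5) holds. This proves Theorem 1.2. □

## 5 The Frobenius norm.

For $J=I$ the polar factor is a nearest orthogonal matrix in both the 2-norm and the Frobenius norm. For the noncompact groups the two norms behave very differently, as a comparison of the next result with Corollary 3.2 shows.

**THEOREM 5.1.** *For each of the two forms of $J$ in* (1.2), *with $p=q$, the following problem is NP-hard: given rational $A$, $X$, $Y$ and $\rho$, with* (1.3) *satisfied, decide whether some $H\in\mathbb G$ with $HX=Y$ has $\|H-A\|_F^2\le\rho$. It remains NP-hard under either of the restrictions*

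(a) *$s=0$;*

(b) *$A\in\mathbb G$ and $Y=X$, with $s$ part of the input.*

We first replace $\mathbb G$ by a cone. Let $\mathcal R$ be the set of symmetric orthogonal matrices that anticommute with $J$.

**LEMMA 5.2.** *Let $p=q$, let $A$ be symmetric positive semidefinite, and define $\omega\ge0$ by*

$$\omega^2=\tfrac12\|A\|_F^2+\tfrac18\min_{R\in\mathcal R}\psi(R),\qquad
\psi(R)=\|RA-AR\|_F^2-4\operatorname{tr}(RA^2).$$

*Then $\big|\min_{H\in\mathbb G}\|H-aA\|_F-a\omega\big|\le\sqrt n$ for every $a>0$.*

PROOF. Let $\mathcal L$ be the set of $U\in\mathbb R^{n\times p}$ with $U^TU=I$ and $U^TJU=0$. The members of $\mathbb G$ are exactly the matrices

$$H=U\Sigma V^T+JU\Sigma^{-1}(JV)^T,\qquad U,V\in\mathcal L,\quad\Sigma\succeq I\text{ diagonal}. \tag{5.1}$$

This is the structured singular value decomposition (compare [9], [15]). That (5.1) belongs to $\mathbb G$ is checked by multiplication, since $[\,U\ \ JU\,]$ and $[\,V\ \ JV\,]$ are orthogonal. Conversely, for $H\in\mathbb G$ the matrix $J$ interchanges the eigenspaces of $H^TH$ for $\lambda$ and $1/\lambda$. As $\operatorname{tr}J=0$, the eigenspace for $1$ has a neutral subspace of half its dimension. Form $V$ from orthonormal bases of this subspace and of the eigenspaces with $\lambda>1$. Then (5.1) holds with $\Sigma^2=V^TH^THV$ and $U=HV\Sigma^{-1}$.

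Let $\mathcal C$ be the cone of matrices $U\Sigma V^T$ with $U,V\in\mathcal L$ and $\Sigma\in\mathbb R^{p\times p}$ arbitrary. By (5.1), each member of $\mathbb G$ is within $\sqrt p$ of $\mathcal C$. Each member of $\mathcal C$ is within $\sqrt{2p}$ of $\mathbb G$: take $\Sigma$ diagonal and nonnegative, and use $\Sigma+I$ in (5.1). It remains to show that the distance from $A$ to $\mathcal C$ is $\omega$.

The square of this distance is $\|A\|_F^2-\max_{U,V}\|U^TAV\|_F^2$. The Cauchy–Schwarz inequality, applied to $A^{1/2}UU^TA^{1/2}$ and $A^{1/2}VV^TA^{1/2}$, gives

$$\|U^TAV\|_F^2\le\|U^TAU\|_F\|V^TAV\|_F.$$

So we may take $V=U$. As $U$ ranges over $\mathcal L$, the matrix $R=2UU^T-I$ ranges over $\mathcal R$, and

$$4\|U^TAU\|_F^2=\operatorname{tr}\big(A(I+R)A(I+R)\big)=2\|A\|_F^2-\tfrac12\psi(R).\qquad\square$$

PROOF OF THEOREM 5.1. (a) We reduce from the maximum cut problem for unweighted graphs, which is NP-hard [7]. Let the graph have $v\ge3$ vertices, $e$ edges, adjacency matrix $\mathsf A$ and maximum cut $k$. Put $p=3v$ and

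$$C_0=v^2I-\mathsf A,\qquad C=(c_{ij})=\begin{bmatrix}0&C_0&C_0\\C_0&0&C_0\\C_0&C_0&0\end{bmatrix}.$$

We claim that, whether $z$ ranges over $\{\pm1\}^p$ or over all complex vectors with $|z_i|=1$,

$$\max_z\operatorname{Re}(z^TCz)=6\max_{w\in\{\pm1\}^v}w^TC_0w=6(v^3-2e+4k). \tag{5.2}$$

The value is reached at $z=(w,w,w)$. For the upper bound put $\beta=v^2-v$, so that $\beta I\preceq C_0\preceq2\beta I$. Then $-2\beta I\preceq C\preceq2I_3\otimes C_0$. Writing $z=x+\mathrm iy$ we obtain

$$x^TCx-y^TCy\le2x^T\big(I_3\otimes(C_0-\beta I)\big)x+2\beta p.$$

The right side is convex in $x\in[-1,1]^p$, so it is largest at a vertex. This proves (5.2).

Permute coordinates so that $J=I_p\otimes J_2$, where $J_2$ is the $2\times2$ case of (1.2), and partition all matrices of order $n$ into $2\times2$ blocks. The matrix $\Xi=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ anticommutes with $J_2$. Let $d_i=i^2$ and

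$$A=\Lambda+\delta B,\qquad\Lambda=\operatorname{diag}(d_1I_2,\dots,d_pI_2).$$

Here $B$ is symmetric with zero diagonal blocks, and for $i<j$

$$B_{ij}=\begin{cases}b_{ij}J_2\Xi,&c_{ij}\ge0,\\ b_{ij}\Xi,&c_{ij}<0,\end{cases}
\qquad b_{ij}=b_{ji}=|c_{ij}|^{1/2}\,\frac{j^2-i^2}{ij}.$$

The matrix $B$ anticommutes with $J$, and it is rational because $|c_{ij}|\in\{0,1,v^2\}$. In the rest of the proof, the constants implied by $\mathrm O(\cdot)$ are bounded by a fixed polynomial in $p$, and $\delta>0$ is less than the reciprocal of such a polynomial. In particular $A$ is positive definite.

Matrices that commute with $J$ are orthogonal, in the trace inner product, to those that anticommute with it. Hence for $R\in\mathcal R$,

$$\psi(R)=\sum_{i\ne j}\Big((d_i-d_j)^2\|R_{ij}\|_F^2-4\delta(d_i+d_j)\langle R_{ij},B_{ij}\rangle\Big)+\delta^2\|RB-BR\|_F^2. \tag{5.3}$$

The block diagonal members of $\mathcal R$ are the matrices $R_z$ with blocks $(x_iI+y_iJ_2)\Xi$. Here $z_i=x_i+\mathrm iy_i$ is $\pm1$ in the $J$-orthogonal case, and is any number of modulus one in the symplectic case. Let $\Pi_z(N)=(N-R_zNR_z)/2$. This is an orthogonal projector acting on each block separately. Writing $B^z=\Pi_z(B)$, we find by direct calculation that

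$$\|B^z_{ij}\|_F^2=b_{ij}^2\big(1+\operatorname{sign}(c_{ij})\operatorname{Re}(z_iz_j)\big),\qquad
\|R_zB-BR_z\|_F^2=4\|B^z\|_F^2. \tag{5.4}$$

Let $R$ minimize $\psi$, and let $N$ be $R$ with its diagonal blocks set to zero. From (5.3) and $\psi(R)\le\psi(R_z)=\mathrm O(\delta^2)$ we get $N=\mathrm O(\delta)$. Each diagonal block of $R$ is symmetric and anticommutes with $J_2$, so it is a nonnegative multiple of a block of the above form. The diagonal blocks of the equation $R^2=I$ now show that $R=R_z+N+\mathrm O(\delta^2)$ for some $z$. The same equation then gives $R_zN+NR_z=\mathrm O(\delta^2)$, that is, $N=\Pi_z(N)+\mathrm O(\delta^2)$.

With an error $\mathrm O(\delta^3)$ we may therefore replace $B_{ij}$ by $B^z_{ij}$ in the sum in (5.3), and the last term by $4\delta^2\|B^z\|_F^2$. Completing the square in each block gives

$$\psi(R)\ge-16\delta^2\sum_{i\ne j}\frac{d_id_j}{(d_i-d_j)^2}\|B_{ij}^z\|_F^2+\mathrm O(\delta^3). \tag{5.5}$$

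Conversely, given any admissible $z$, let $N$ have zero diagonal blocks and

$$N_{ij}=2\delta\,\frac{d_i+d_j}{(d_i-d_j)^2}\,B^z_{ij}.$$

Then $N$ is symmetric and anticommutes with both $R_z$ and $J$. So the matrix

$$(R_z+N)(I+N^2)^{-1/2}=R_z+N+\mathrm O(\delta^2)$$

belongs to $\mathcal R$, and it attains the right side of (5.5) up to $\mathrm O(\delta^3)$. Using (5.4) and (5.2) we conclude that

$$\min_{R\in\mathcal R}\psi(R)=-16\delta^2\Gamma(k)+\mathrm O(\delta^3),\qquad
\Gamma(k)=\sum_{i,j}|c_{ij}|+6(v^3-2e+4k).$$

Lemma 5.2, with $a=\delta^{-3}$, now yields

$$a^{-2}\min_{H\in\mathbb G}\|H-aA\|_F^2=\tfrac12\|A\|_F^2-2\delta^2\Gamma(k)+\mathrm O(\delta^3).$$

Take $1/\delta$ to be a fixed power of $p$, large enough that the error term is less than $\delta^2$ in modulus. For an integer $k_0$, we then have $k\ge k_0$ if and only if the left side is at most $\frac12\|A\|_F^2-2\delta^2\Gamma(k_0)+\delta^2$. This is a polynomial time reduction.

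(b) Given an instance $A$ of (a), let $\widetilde J=\operatorname{diag}(J,J,-J,J)$, which a permutation brings to the same form as $J$. For $W\in\mathbb R^{4n\times n}$ write $W^\star=J^TW^T\widetilde J$. Let $U_1$ and $U_4$ be the first and last block columns of $I_{4n}$, and put

$$T=I-J^TA^TJA,\qquad W=\begin{bmatrix}A\\(I+T)/2\\(I-T)/2\\0\end{bmatrix}.$$

Since $J^TT^TJ=T$, we have $W^\star W=I$. Also $U_1^\star U_1=U_4^\star U_4=I$ and $U_1^\star U_4=W^\star U_4=0$. Both factors of

$$\widetilde A=\big(I-(U_4-W)(U_4-W)^\star\big)\big(I-(U_1-U_4)(U_1-U_4)^\star\big)$$

are therefore involutions that are self-adjoint with respect to $\widetilde J$, and so they preserve $\widetilde J$. Moreover $\widetilde AU_1=W$, so the leading block of $\widetilde A$ is $A$.

Let $X=Y$ consist of the last $3n$ columns of $I_{4n}$. The feasible matrices are $\operatorname{diag}(H,I_{3n})$ with $H\in\mathbb G$. Their squared distance from $\widetilde A$ is $\|H-A\|_F^2$ plus a known rational constant, so (a) reduces to (b). □

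## 6 Examples.

We give one example for each of the three questions in Section 1. All are worked exactly.

The first concerns the distance to the group. Let $s=0$, $J=\operatorname{diag}(-1,1)$ and $A=\operatorname{diag}(a,0)$ with $a>2$. By (1.5),

$$S(t)=\operatorname{diag}\Big(\frac{ta^2}{1+t}-t,\ t\Big).$$

For $|t|<1$ the larger entry has supremum $a^2/2-1$, and for $|t|>1$ the smaller entry never exceeds this value. So $\eta^2=a^2/2-1$. The hyperbolic rotation with diagonal entries $a/2$ attains this distance. No diagonal member of $\mathbb G$ does, although $A$ and $J$ are both diagonal.

The second example is the factorization of [5]. There the $J$-orthogonal factor must take a matrix $X$ to $Y=[\,0\ \ L^T\,]^T$, where $X^TJX=L^TL$ is positive definite, so that $s\le p$. We have $M=Q\preceq P$ and $\mu=\|XL^{-1}\|_2$. Letting $t$ decrease to $-1$ in (4.1a) shows that $g(1)\ge0$ is necessary, and we saw in Section 4 that it implies (4.1a). The first condition in (4.1b) is trivial. For the second, on the subspace $\{w:JXw=Xw\}$, of codimension at most $q$, we have

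$$w^T\Psi(-t)w=(t-1)(t-\epsilon^2)(\epsilon^2-1)\,w^TQw\le0,\qquad1<t<\epsilon^2.$$

The least condition number $\kappa=h^2$ of the factor therefore satisfies

$$\kappa+\kappa^{-1}=2\|XL^{-1}\|_2^2.$$

This special case can also be derived from the hyperbolic CS decomposition [9]. It shows that the quadratic growth allowed by (1.6) does not occur in this factorization, even when $s>q$.

The last example concerns backward errors. For $A\in\mathbb G$ and $s=1$, the unstructured backward errors

$$\|y-Ax\|_2/\|x\|_2\qquad\text{and}\qquad\|x-A^{-1}y\|_2/\|y\|_2$$

are lower bounds for $\eta$. The second corresponds to $t=0$ in (1.4). Both can be far too small, however small the residual. Take $p=2$ and $q=1$, and change orthonormal basis so that $J$ is the $3\times3$ exchange matrix. For $\ell\ge2$ and $0<\delta\le\ell^{-2}$ let

$$A=\operatorname{diag}(\ell,1,\ell^{-1}),\qquad x=(\ell^{-1},0,1)^T,\qquad y=(1-\ell\delta^2/2,\ \delta,\ \ell^{-1})^T.$$

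Then $A\in\mathbb G$, (1.3) holds, and both lower bounds are at most $2\delta$. For a minimizer $H=(h_{ij})$, the identity $H^{-1}=JH^TJ$ and $|\det H|=1$ give $|h_{23}|=|h_{12}h_{33}-h_{13}h_{32}|$. The second row of $Hx=y$ then shows that

$$\delta=h_{21}/\ell+h_{23}\le2\eta/\ell+2\eta^2.$$

Hence $\eta\ge\ell\delta/4$. The structured backward error is thus at least $\|A\|_2/8$ times each of the unstructured ones.
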